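# The Polynomial-Time Rate of Max-Affine Regression on Semialgebraic Sets under Planted Clique Conjectures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the tractable estimation of a maximum of $K$ hyperplanes from $n$ samples in fixed dimension, with bounded covariates, bounded parameters and subgaussian noise. Exhaustive search has squared error $O(K\ln(n)/n)$ for every covariate distribution. The paper gives a polynomial-time max-affine estimator with error $\tilde O(K^{s+\epsilon}/n)$, for every $\epsilon>0$ and every distribution on an $s$-dimensional semialgebraic set. The estimator does not know $K$, $s$ or the set. For $s\ge2$ the exponent $s$ is optimal, assuming the planted clique conjecture for $s$-uniform hypergraphs. Namely, there is an explicit $s$-dimensional polynomial manifold, in an ambient dimension depending only on $s$ and $\epsilon$, on which no polynomial-time estimator has error $O(K^{s-\epsilon}/n)$. For surfaces only the ordinary planted clique conjecture is needed.

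## 1 INTRODUCTION

A main reason to use max-affine estimators in convex regression is that they can exploit a simple regression function. If this function is well approximated by $K$ hyperplanes, then penalized least squares over max-affine functions has error of order $K/n$, up to logarithmic factors and the approximation error (Han and Wellner, 2016, Section 4). That optimization problem is nonconvex, and exhaustive search takes time exponential in $K$.

Balázs (2022) took the lack of a tractable version of these estimators as his starting point. His estimator, APCNLS, runs in polynomial time and has error $\tilde O(n^{-2/(2+s)})$ on covariates of intrinsic dimension $s$, including nonlinear manifolds such as polynomial expansions. Its partition is chosen without looking at the responses, and its guarantee does not improve for simple regression functions. This leaves open how much of the adaptivity of exhaustive search a tractable estimator can keep on such data.

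### 1.1 Contribution of the paper

This paper answers the question for semialgebraic supports in fixed ambient dimension. Under planted clique conjectures, *the intrinsic dimension is exactly the exponent of $K$ in the best polynomial-time rate*, in the worst case over supports of that dimension.

Theorem 4.1 gives the rate $\tilde O(K^{s+\epsilon}/n)$ for a greedy max-affine estimator. It is unconditional. It needs bounded covariates and parameters, but no density for the covariates and no separation between the hyperplanes. It also allows approximation error and measurement noise.

Theorem 4.2 gives the conditional lower bound for all polynomial-time estimators, whether or not their output is convex. The hard design is the polynomial expansion of $s$ independent uniform variables. It is known to the estimator and does not change with $n$, and the noise is Gaussian. Already on a quadratic surface in $\mathbb R^4$, the ordinary planted clique conjecture rules out the oracle inequality of exhaustive search.

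The upper bound rests on a covering theorem for upper envelopes over semialgebraic sets (Proposition 4.6). The lower bound rests on a max-affine function that is almost constant on the manifold except for $k^s$ narrow pits, yet uses only slightly more than $k$ hyperplanes (Lemma 4.9).

### 1.2 Related literature

The closest algorithmic work is by Kur and Putterman (2022). They attain the minimax rate of convex regression for $d\ge5$, up to logarithms, in time $n^{O(d)}$. They also remark that their estimator has error $\tilde O(C(P,K)/n)$ for $K$ hyperplanes on a polytope $P$. Their analysis needs a covariate density bounded above and below on a convex domain. The use of simplices determined by sample points is taken from their work.

Convex least squares does not reach a parametric rate for max-affine functions when $d\ge5$ (Kur et al., 2020). The guarantees of Ghosh et al. (2019) need distributional assumptions and depend on the geometry of the true hyperplanes. Balázs (2026) removes the need to know the Lipschitz constant from APCNLS, at the same nonparametric rate.

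Hardness results for learning polytopes, such as those of Gottlieb et al. (2018), let the dimension grow. The closest lower bound for adaptation is by Pananjady and Samworth (2022), who use hypergraphic planted clique for isotonic tensors with unknown permutations. Here the dimension is fixed and the covariates are observed. The conversion of edges into Gaussian variables follows Ma and Wu (2015) and Brennan et al. (2018).

The greedy analysis below is the submodular covering argument of Wolsey (1982). The distance in Proposition 4.6 is a version of the Hilbert metric, whose balls resemble the Macbeath regions used in polytope approximation (Arya et al., 2017). The proof of the proposition uses the envelope theorem of Sharir (1994) and random sampling in the style of Clarkson and Shor (1989). Agarwal et al. (2023) obtain related decompositions of envelopes of trivariate functions.

## 2 PROBLEM SETTING

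Write $[n]\doteq\{1,\dots,n\}$ and $t_+\doteq\max\{t,0\}$, and let $\mathcal B$ be the closed Euclidean unit ball of $\mathbb R^d$. The dimension $d$ is fixed, constants may depend on it, and $\tilde O(\cdot)$ hides powers of $\ln n$.

### 2.1 Max-affine regression

The data are $n\ge3$ independent pairs $(x_i,y_i)\sim\mu$ with $y_i=f_*(x_i)+\xi_i$. It is assumed that, almost surely,

$$x_i\in\mathcal B,\qquad |f_*(x_i)|\le1,\qquad \mathbb E\big[e^{t\xi_i}\,\big|\,x_i\big]\le e^{t^2/2}\quad\text{for all }t\in\mathbb R. \tag{1}$$

Let $\|\cdot\|_\mu$ and $\|\cdot\|_\infty$ be the $L_2$ and $L_\infty$ norms of the covariate distribution. Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be the empirical norm and inner product, and set $\mathcal L_n(f)\doteq\frac1n\sum_i(f(x_i)-y_i)^2$.

The class of *hyperplanes* is
$$\mathcal A\doteq\{x\mapsto a^\top x+b:\ \|a\|+|b|\le1\}.$$
For a finite nonempty $H\subset\mathcal A$ write $F_H\doteq\max_{\ell\in H}\ell$, and let $\mathcal H_K\doteq\{F_H:|H|\le K\}$. Other known bounds on the covariates, parameters and noise reduce to these by rescaling.

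### 2.2 Intrinsic dimension of the data

A set is *semialgebraic* if it is a Boolean combination of finitely many polynomial inequalities. Its *complexity* is a common bound on the number and degrees of the polynomials. Examples include spheres, sparse vectors and polynomial images of cubes. Intrinsic dimension means the usual dimension $s$ of such a set.

The following standard facts are used (van den Dries, 1998). A semialgebraic set splits into $O(1)$ connected $C^1$ cells of bounded complexity, with constants depending only on $d$ and its complexity. In particular it has $O(1)$ connected components, each of which is path connected. If it has dimension at most $s$, then all but finitely many level sets of an affine function meet it in dimension at most $s-1$.

The main example is the *polynomial expansion* of degree $p$, for which $d=sp$:

$$x=\Phi(z)\doteq d^{-1/2}\big(z_a^j\big)_{a\in[s],\,j\in[p]},\qquad z\sim\mathcal U([0,1]^s),\qquad \xi\sim\mathcal N(0,1)\text{ independent of }z. \tag{2}$$

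Its support is an $s$-dimensional semialgebraic subset of $\mathcal B$. A curve of this kind is the nonlinear test case of Balázs (2022, Section 5.3).

### 2.3 Tractability

A *polynomial-time estimator* is a randomized algorithm that reads the data to polynomially many bits and runs in time polynomial in $n$. It returns a function that can be evaluated in polynomial time. Procedures are described with real numbers, and rounding is discussed where it arises.

Let $\mathcal G_s(N)$ be the random $s$-uniform hypergraph on $N$ vertices in which edges appear independently with probability $1/2$. Let $\mathcal G_s(N,k)$ be obtained from it by adding all edges inside a uniformly random set of $k$ vertices.

**Conjecture $\mathrm{PC}_s$.** *For no $\kappa\in(0,1/2)$ is there a randomized polynomial-time test between $\mathcal G_s(N)$ and $\mathcal G_s(N,\lceil N^{1/2-\kappa}\rceil)$ whose two error probabilities tend to zero.*

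$\mathrm{PC}_2$ is the ordinary planted clique conjecture. For $s\ge3$, see Luo and Zhang (2020), whose formulation implies this one.

## 3 THE PROPOSED ALGORITHM

The estimator compares averages over simplices. For affinely independent points $q_0,\dots,q_j$, define
$$\Delta(q_0,\dots,q_j)\doteq\Big\{\sum_{i}t_iq_i:\ \sum_it_i=1,\ t_i\le1\text{ for all }i\Big\}.$$
This is the simplex with vertices $\sum_lq_l-jq_i$, $i=0,\dots,j$. Its role comes from a classical maximal volume argument.

**Lemma 3.1.** *Every finite nonempty $Q\subset\mathbb R^D$ lies in a simplex $\Delta=\Delta(q_0,\dots,q_j)$ with $q_i\in Q$ and the following property. If an affine function maps $Q$ into $[a,b]$, then it is at least $a-(D-1)(b-a)$ on $\Delta$.*

*Proof.* Let $j$ be the affine dimension of $Q$. The case $j=0$ is trivial. Otherwise choose $q_0,\dots,q_j\in Q$ spanning the largest $j$-volume. Replacing $q_i$ by a point with barycentric coordinates $t$ multiplies the volume by $|t_i|$, so $Q\subset\Delta$. At each vertex of $\Delta$ the function is at least $ja-(j-1)b$. □

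Let $\mathcal T$ consist of the index sets $\{i:x_i\in\Delta(q_0,\dots,q_j)\}$, where $q_0,\dots,q_j$ range over affinely independent covariates. Then $|\mathcal T|\le n^{d+1}$. For $T\in\mathcal T$, write $\langle\cdot\rangle_T$ for the average over the samples in $T$, and set
$$r_T\doteq\sqrt{\lambda/|T|},\qquad\lambda\doteq2(d+2)\ln n.$$

Let $\mathcal A_n\subset\mathcal A$ contain the hyperplanes whose coefficients are multiples of $1/((d+1)n)$. It has $O(n^{d+1})$ elements. Rounding coefficients towards zero moves any $\ell\in\mathcal A$ into $\mathcal A_n$ and changes it by at most $1/n$ on $\mathcal B$.

Given a tolerance $\alpha>0$, call $\ell\in\mathcal A_n$ *admissible* if $\langle\ell-y\rangle_T\le r_T+\alpha$ for all $T\in\mathcal T$. Define the *deficit* of a set $G$ of hyperplanes by
$$D(G)\doteq\sum_{T\in\mathcal T}\big(\langle y-F_G\rangle_T-r_T-\alpha\big)_+.$$
Admissibility keeps each hyperplane from being too high, and a small deficit keeps their maximum from being too low.

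**Algorithm 1** $\;G_\alpha\leftarrow\mathbf{Cover}(\alpha)$

1. Start with $G$ containing only the constant function $-1$.
2. Repeat at most $n$ times, while $D(G)>1/n$ and an admissible hyperplane exists: add to $G$ an admissible $\ell$ that minimizes $D(G\cup\{\ell\})$.
3. Output $G$.

The tolerance is selected using the penalty $\pi(G)\doteq|G|\ln(n|\mathcal A_n|)/n$. This gives the *Greedy Simplex Covering* (GSC) estimator.

**Algorithm 2** $\;f_n\leftarrow\mathbf{GSC}$

1. Compute $G_\alpha$ for $\alpha=2^j/n$, $j=0,\dots,\lfloor\log_2n\rfloor$.
2. Among these sets, choose $\widehat G$ minimizing $\mathcal L_n(F_G)+5\pi(G)$.
3. Output $f_n\doteq F_{\widehat G}$.

A direct implementation uses $\tilde O(n^{2d+4})$ arithmetic operations. The exponent does not depend on the number of hyperplanes, but, unlike for APCNLS, it does depend on $d$.

## 4 THEORETICAL GUARANTEES

The benchmark is exhaustive minimization of $\mathcal L_n(F_G)+5\pi(G)$ over all nonempty $G\subseteq\mathcal A_n$. By Lemma 4.8 below, it satisfies the familiar oracle inequality

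$$\mathbb E\|f_n-f_*\|_\mu^2=O\big(\|f_*-h\|_\mu^2+K\ln(n)/n\big)\qquad\text{for all }K\text{ and }h\in\mathcal H_K. \tag{3}$$

The main results describe what replaces (3) in polynomial time.

**Theorem 4.1.** *Assume (1). Let $\mathcal X\subseteq\mathcal B$ be semialgebraic of dimension $s\ge1$, and suppose that the covariate is almost surely within distance $\sigma_m\ge0$ of a point of $\mathcal X$. Then for all $\epsilon>0$, $K\ge1$ and $h\in\mathcal H_K$, Algorithm 2 satisfies*
$$\mathbb E\|f_n-f_*\|_\mu^2\le C\Big(\|f_*-h\|_\infty^2+\sigma_m^2+\frac{K^{s+\epsilon}(\ln n)^C}{n}\Big),$$
*where $C$ depends only on $d$, $\epsilon$ and the complexity of $\mathcal X$.*

**Theorem 4.2.** *Let $s\ge2$, let $p\ge2$ be even, and assume $\mathrm{PC}_s$. Consider the model (2).*

*(a) Let $\theta<\frac{sp}{s+p}$, and let $K_n\doteq\lceil n^c\rceil$ for a rational $0<c<\frac{s+p}{2p(s+2p)}$. Then every polynomial-time estimator satisfies*
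$$\limsup_{n\to\infty}\ \frac{n}{K_n^\theta}\sup_{f_*\in\mathcal H_{K_n}}\mathbb E\|f_n-f_*\|_\mu^2=\infty.$$

*(b) Let $s=p=2$, so that $d=4$. Then no polynomial-time estimator satisfies*
$$\mathbb E\|f_n-f_*\|_\mu^2=O\big(n^{1/36}\,(\|f_*-h\|_\infty^2+K/n)\big)$$
*uniformly over $K\ge1$, $h\in\mathcal H_K$ and $f_*\in\bigcup_{K'}\mathcal H_{K'}$.*

Call an exponent $\theta$ *tractable in intrinsic dimension $s$* if the following holds for every fixed $d$ and every $s$-dimensional semialgebraic $\mathcal X\subseteq\mathcal B$. Some polynomial-time estimator has risk $\tilde O(K^\theta/n)$, uniformly over $K$ and over all models (1) with covariates in $\mathcal X$ and $f_*\in\mathcal H_K$.

**Corollary 4.3.** *Every $\theta>s$ is tractable in intrinsic dimension $s$. If $s\ge2$ and $\mathrm{PC}_s$ holds, then no $\theta<s$ is.*

*Proof.* The first claim follows from Theorem 4.1. For the second, choose an even $p$ and $\theta'$ with $\theta<\theta'<sp/(s+p)$, and apply Theorem 4.2(a) to $\theta'$. Logarithmic factors are absorbed because $K_n$ is a power of $n$. □

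Thus on curves the exhaustive rate is attained up to $K^\epsilon$ and logarithms. On surfaces, the ordinary planted clique conjecture already forces a quadratic dependence on $K$ in the worst case. Taking $\mathcal X=\mathcal B$ in Theorem 4.1 gives $\tilde O(K^{d+\epsilon}/n)$ for every bounded design. The corollary concerns the worst support of each dimension, and particular supports may allow smaller exponents.

### 4.1 Proof of Theorem 4.1

The family $\mathcal T$ depends only on the covariates. Hence (1) and a union bound show that, with probability at least $1-2/n$,

$$|\langle y-f_*\rangle_T|\le r_T\qquad\text{for all }T\in\mathcal T. \tag{4}$$

The first step shows that Algorithm 1 finds a small model which no simplex can distinguish from the truth.

**Lemma 4.4.** *Assume (4). Let $\alpha\ge1/n$, and let $G_*\subseteq\mathcal A_n$ satisfy $|G_*|\le K\le n/((d+4)\ln n)$ and $|F_{G_*}-f_*|\le\alpha$ at all covariates. Then $|G_\alpha|=O(K\ln n)$, and for all $T\in\mathcal T$, $\ell\in G_\alpha$ and $\ell_*\in G_*$,*

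$$\langle\ell-F_{G_*}\rangle_T\le2r_T+3\alpha,\qquad\langle\ell_*-F_{G_\alpha}\rangle_T\le2r_T+3\alpha. \tag{5}$$

*Proof.* By (4), the constant $-1$ and all members of $G_*$ are admissible, and $D(G\cup G_*)=0$ for every $G$.

If the term of $T$ in $D(G)$ equals $u$, then adding $\ell$ reduces it by $\min\{u,\langle(\ell-F_G)_+\rangle_T\}$. The map $t\mapsto\min\{u,t\}$ is nondecreasing and subadditive on $[0,\infty)$, and $(F_{G_*}-F_G)_+\le\sum_{\ell\in G_*}(\ell-F_G)_+$. Therefore
$$D(G)\le\sum_{\ell\in G_*}\big(D(G)-D(G\cup\{\ell\})\big).$$
So each iteration multiplies the deficit by at most $1-1/K$. The initial deficit is at most $2n^{d+1}$, and it falls to $1/n$ or less within $\lceil K(d+3)\ln n\rceil\le n$ iterations.

The first inequality of (5) follows from admissibility and (4). The second follows from $\ell_*\le F_{G_*}$, $D(G_\alpha)\le1/n\le\alpha$ and (4). □

To turn (5) into an $L_2$ bound, the covariates are grouped so that the gap between each hyperplane and the envelope is nearly constant within each group. For a finite $H\subset\mathcal A$ and $\delta\in(0,1]$, define on $\mathcal B$

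$$v_\ell\doteq F_H-\ell+\delta\in[\delta,3],\qquad\rho_{H,\delta}(x,x')\doteq\max_{\ell\in H}\big|\ln v_\ell(x)-\ln v_\ell(x')\big|. \tag{6}$$

This grouping appears only in the analysis.

**Lemma 4.5.** *Suppose that (5) holds with $1/n\le\alpha\le1/12$, and let $H\doteq G_\alpha\cup G_*$. If the covariates can be split into $N$ groups of $\rho_{H,\alpha}$-diameter at most $1/(12d)$, then*
$$\|F_{G_\alpha}-F_{G_*}\|_n^2\le144\alpha^2+256N\lambda\ln(n)/n.$$

*Proof.* Fix $\tau\ge12\alpha$. Let $Q$ consist of the covariates of one group at which $F_{G_\alpha}-F_{G_*}\ge\tau$, and suppose that it is nonempty. Choose $\ell\in G_\alpha$ attaining $F_H$ at a point of $Q$, and let $\ell_*\in G_*$ be arbitrary. Put $\epsilon_0\doteq1/(6d)\ge e^{1/(12d)}-1$.

On $Q$ we have $v_\ell\in[\alpha,(1+\epsilon_0)\alpha]$, and $v_{\ell_*}\in[a,(1+\epsilon_0)a]$ for some $a\ge\tau+\alpha$. Since $\ell-\ell_*=v_{\ell_*}-v_\ell$, on the simplex $\Delta\supset Q$ of Lemma 3.1 we get
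$$\ell-\ell_*\ge a-\alpha-d\epsilon_0(a+\alpha)\ge(a-\alpha)/2\ge\tau/2.$$
The simplex does not depend on $\ell_*$, so $\ell-F_{G_*}\ge\tau/2$ on $\Delta$.

Let $T\in\mathcal T$ be the index set of $\Delta$. By (5), $\tau/2\le2r_T+\tau/4$, so $|T|\le64\lambda/\tau^2$. The same argument applies with $G_\alpha$ and $G_*$ exchanged. Hence at most $128N\lambda/\tau^2$ samples have $|F_{G_\alpha}-F_{G_*}|\ge\tau$. Multiply by $2\tau/n$ and integrate over $[12\alpha,2]$. The levels below $12\alpha$ contribute at most $144\alpha^2$. □

The next result controls the number of groups. It is proved in Appendix A.

**Proposition 4.6.** *Let $V\subseteq\mathcal B$ be semialgebraic of dimension at most $s$, and let $\epsilon>0$. If $1\le|H|\le K$, $\delta\in(0,1]$ and $\eta\in(0,1/2]$, then $V$ can be covered by at most*
$$K^{s+\epsilon}\big(\eta^{-1}\ln(3K/\delta)\big)^C$$
*sets of $\rho_{H,\delta}$-diameter at most $4\eta$. Here $C$ depends only on $d$, $\epsilon$ and the complexity of $V$.*

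Counting sign patterns separately for each maximal hyperplane would give the exponent $s+1$. The proposition removes the extra factor $K$, which is needed to match Theorem 4.2.

The last ingredient is standard model selection.

**Lemma 4.7.** *With probability at least $1-6/n$, every nonempty $G\subseteq\mathcal A_n$ satisfies, with $u_G\doteq F_G-f_*$,*
$$2|\langle\xi,u_G\rangle_n|\le\tfrac12\|u_G\|_n^2+4\pi(G),\qquad\|u_G\|_\mu^2\le2\|u_G\|_n^2+8\pi(G).$$

*Proof.* By (1), $\mathbb E\exp\big(\pm\frac n2\langle\xi,u_G\rangle_n-\frac n8\|u_G\|_n^2\big)\le1$. A random variable $W\in[0,1]$ satisfies $\mathbb Ee^{-W}\le e^{-\mathbb EW/2}$. Applying this to $u_G^2/4$ gives $\mathbb E\exp\big(\frac n8\|u_G\|_\mu^2-\frac n4\|u_G\|_n^2\big)\le1$. Now use Markov's inequality and $\sum_Ge^{-n\pi(G)}\le\sum_{k\ge1}n^{-k}\le2/n$. □

**Lemma 4.8.** *On the event of Lemma 4.7, if $\widehat G$ has penalized empirical risk no larger than that of $G$, then*
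$$\|u_{\widehat G}\|_\mu^2\le12\|u_G\|_n^2+72\pi(G).$$

*Proof.* We have $\mathcal L_n(F_G)-\mathcal L_n(f_*)=\|u_G\|_n^2-2\langle\xi,u_G\rangle_n$. So the first inequality of Lemma 4.7 gives $\frac12\|u_{\widehat G}\|_n^2+\pi(\widehat G)\le\frac32\|u_G\|_n^2+9\pi(G)$. Combine this with the second. □

To prove Theorem 4.1, put $\alpha_0\doteq\|f_*-h\|_\infty+1/n+96d\sigma_m$. The loss never exceeds $4$, so we may assume $\alpha_0\le1/24$ and $K\le n/((d+4)\ln n)$. Take a tolerance $\alpha\in[\alpha_0,2\alpha_0]$ used by Algorithm 2, and let $G_*$ be the rounded hyperplanes of $h$. On the event (4), Lemma 4.4 applies, and $H\doteq G_\alpha\cup G_*$ has $O(K\ln n)$ elements.

Proposition 4.6 covers $\mathcal X$ by $N=\tilde O(K^{s+\epsilon})$ sets of $\rho_{H,\alpha}$-diameter at most $1/(24d)$. Each $\ln v_\ell$ is $(2/\alpha)$-Lipschitz, so every covariate is within $\rho_{H,\alpha}$-distance $1/(48d)$ of $\mathcal X$. Thus Lemma 4.5 applies with this $N$. By Lemma 4.8, with probability at least $1-8/n$,

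$$\|f_n-f_*\|_\mu^2=O\big(\alpha^2+(N+K)\ln^2(n)/n\big). \tag{7}$$

The remaining event contributes at most $32/n$ to the expectation. □

Rounding the inputs and thresholds to accuracy $O(n^{-2})$ perturbs the covariates and averages by amounts absorbed in $\alpha$, and the empirical risks by amounts absorbed in $\pi$. So the guarantee also holds in the finite-precision model of Section 2.3.

### 4.2 Proof of Theorem 4.2

Divide $[0,1]$ into $m\ge2$ open cells of length $1/m$, indexed by $[m]$. Define the bump function
$$\beta(t)\doteq\big(2m\operatorname{dist}(t,\mathbb Z/m)\big)^p\in[0,1].$$
Let $S=(S_1,\dots,S_s)$ consist of nonempty subsets of $[m]$, and fix a depth $\nu>0$. On the support of (2), define
$$\bar f_S(\Phi(z))\doteq\begin{cases}-\nu\min_{a\in[s]}\beta(z_a)&\text{if each }z_a\text{ lies in a cell of }S_a,\\0&\text{otherwise.}\end{cases}$$
This function has $\prod_a|S_a|$ pits, whose shape does not depend on $S$. It can be approximated very accurately by far fewer hyperplanes than it has pits.

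**Lemma 4.9.** *Suppose that $\nu\sqrt d\,(4m)^p\le1$ and $\max_a|S_a|\le k$. For every integer $J\ge1$ there is $f_{S,J}\in\mathcal H_K$ with $K=O(kJ\ln m)$ such that, on the support of (2),*
$$\bar f_S-\nu J^{-p}\le f_{S,J}\le\bar f_S\qquad\text{and}\qquad f_{S,J}\ge-\nu.$$

*Proof.* Fix $a\in[s]$, and let $U$ be the union of the open cells of $S_a$. Put $w_0\doteq1/(2m)$ and $w(t)\doteq w_0+\operatorname{dist}(t,U)$. Call $c\in[0,1]\setminus U$ a *center* if $w(c)=w_0(1+1/J)^i$ for an integer $i\ge0$. There are at most $2k$ centers for each $i$, hence $O(kJ\ln m)$ in total. They include the endpoints of the cells of $S_a$. Define
$$\phi_a(t)\doteq\max_{\text{centers }c}\ -\Big(\frac{t-c}{w(c)}\Big)^p.$$

Let $t\notin U$. Moving from $t$ towards the nearest point of the closure of $U$ decreases $w$ at unit speed. The first center $c$ reached has $w(t)<(1+1/J)w(c)$, so $|t-c|<w(c)/J$. Thus $-J^{-p}\le\phi_a(t)\le0$.

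Let $t\in U$ have distance $u\le w_0$ from the nearest endpoint of its cell. A center $c$ at distance $u'$ from $U$ satisfies
$$\frac{|t-c|}{w(c)}\ge\frac{u+u'}{w_0+u'}\ge\frac u{w_0},$$
with equality at that endpoint. Thus $\phi_a(t)=-\beta(t)$.

It follows that $f_{S,J}(\Phi(z))\doteq\nu\max_a\phi_a(z_a)$ satisfies the stated inequalities. Each polynomial $-\nu((z_a-c)/w(c))^p$ is an affine function of $\Phi(z)$. The absolute values of its coefficients sum to at most $\nu(4m)^p$, so that affine function belongs to $\mathcal A$. □

Now fix rationals $\gamma>s+2p$ and $\kappa\in(0,1/2)$, and set
$$n\doteq\lceil m^\gamma\rceil,\quad\nu^2\doteq\frac{m^s}{n\ln^2m},\quad k\doteq m^{1/2-\kappa},\quad J_0\doteq\lceil m^{s/(2p)}\rceil,\quad E_m\doteq\frac{k^s}{n\ln^2m}.$$
Since $\nu=o(m^{-p})$, Lemma 4.9 applies for large $m$. Let $\mathcal F_m$ consist of the zero function and all $f_{S,J_0}$ with $1\le|S_a|\le k$ for every $a$.

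**Lemma 4.10.** *Under $\mathrm{PC}_s$, no polynomial-time estimator has $\max_{f_*\in\mathcal F_m}\mathbb E\|f_n-f_*\|_\mu^2=o(E_m)$ as $m\to\infty$.*

*Proof.* Suppose that one exists. Given a hypergraph on $N$ vertices, fix $s$ disjoint groups of $m\doteq\lfloor N/s\rfloor$ vertices. The possible edges with one vertex in each group are indexed by $\boldsymbol j\in[m]^s$, as are the product cells of $[0,1]^s$. In the planted case, let $S_a$ be the set of clique vertices in group $a$. By Chebyshev's inequality, $k/s\le|S_a|\le k$ for all $a$ with probability tending to one.

*Generating the sample.* Draw $z_1,\dots,z_n$ uniformly from $[0,1]^s$, and put $x_i\doteq\Phi(z_i)$. Let $b_{\boldsymbol j}$ be the vector with entries $-\nu\min_a\beta(z_{i,a})$, indexed by the samples in cell $\boldsymbol j$. Put $\vartheta_{\boldsymbol j}\doteq\|b_{\boldsymbol j}\|$. By the Chernoff bound, with probability tending to one every cell holds between $1$ and $2n/m^s$ samples. Then $0<\vartheta_{\boldsymbol j}\le\sqrt2/\ln m$. Outside this event the test answers arbitrarily.

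Let $\varphi$ be the standard normal density. If edge $\boldsymbol j$ is present, draw $W_{\boldsymbol j}\sim\mathcal N(\vartheta_{\boldsymbol j},1)$. Otherwise draw it from the density proportional to $(2\varphi(t)-\varphi(t-\vartheta_{\boldsymbol j}))_+$. Rejection sampling from $\varphi$ does this with acceptance probability at least $1/2$. Set the response vector of the cell to
$$W_{\boldsymbol j}\,b_{\boldsymbol j}/\vartheta_{\boldsymbol j}+Z_{\boldsymbol j},$$
where $Z_{\boldsymbol j}$ is an independent standard Gaussian vector in the orthogonal complement of $b_{\boldsymbol j}$.

*Its distribution.* Condition on the covariates and on the location of the clique, if there is one. For an edge inside the clique, the responses are exactly $\mathcal N(b_{\boldsymbol j},I)$. All other edges are independent fair coins. For such an edge, writing $\vartheta=\vartheta_{\boldsymbol j}$, the total variation distance of $W_{\boldsymbol j}$ from $\mathcal N(0,1)$ is at most
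$$\int\big(\varphi(t-\vartheta)-2\varphi(t)\big)_+dt\le\mathbb P\Big\{\mathcal N(0,1)>\frac{\ln2}\vartheta-\frac\vartheta2\Big\}=e^{-\Omega(\ln^2m)}.$$
Sum this over the $m^s$ cells. Given the location of the clique, the data are within total variation $o(1)$ of a sample from (2) with regression function $\bar f_S$. In the null case the same holds with the zero function.

The Kullback–Leibler divergence between the samples for $\bar f_S$ and $f_{S,J_0}$ is at most
$$n\nu^2J_0^{-2p}/2\le1/(2\ln^2m).$$
By Pinsker's inequality, $\bar f_S$ may therefore be replaced by $f_{S,J_0}$.

*The test.* Run the estimator and clip its output to $[-\nu,0]$, which does not increase its loss on $\mathcal F_m$. Since $\beta\ge2^{-p}$ on the middle half of each cell,
$$\|f_{S,J_0}\|_\mu^2\ge\nu^24^{-p}\prod_{a}\frac{|S_a|}{2m}\ge c_0E_m,\qquad c_0\doteq4^{-p}(2s)^{-s}.$$
By Markov's inequality, with probability tending to one, $\|f_n\|_\mu^2$ is below $c_0E_m/4$ in the null case and above $3c_0E_m/4$ in the planted case.

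Averaging $f_n^2$ over $m^{2s}$ fresh covariates estimates $\|f_n\|_\mu^2$ with standard deviation at most $\nu^2/m^s=o(E_m)$. Comparing this average with $c_0E_m/2$ gives a test whose errors tend to zero.

The test takes time polynomial in $N$. Working with polynomially many extra bits reproduces the rounded data read by the estimator up to total variation $o(1)$, as in Ma and Wu (2015). This contradicts $\mathrm{PC}_s$. □

For part (a) of Theorem 4.2, take $\gamma\doteq(s+p)/(2pc)>s+2p$. Then $K_n=\Theta(m^{(s+p)/(2p)})$ and $kJ_0\ln m=o(K_n)$. So $\mathcal F_m\subseteq\mathcal H_{K_n}$ for large $m$. Since $\theta(s+p)/(2p)<s/2$, a small enough $\kappa$ gives $K_n^\theta/n=o(E_m)$. A finite limit superior would therefore contradict Lemma 4.10.

For part (b), take $\gamma=7$ and $\kappa=1/400$. For $f_*=f_{S,J_0}$ use $h\doteq f_{S,J}$ with $J\doteq\lceil m^{3/10}\rceil\le J_0$. For $f_*=0$ use $h=0$. In both cases Lemma 4.9 gives
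$$\|f_*-h\|_\infty^2+K/n=O\big(\nu^2J^{-4}+kJ\ln(m)/n\big)=O(m^{4/5}/n).$$
The inequality in (b) would bound the risk on $\mathcal F_m$ by $O(m^{179/180}/n)$. This is $o(E_m)$, because $E_m=m^{199/200}/(n\ln^2m)$. Lemma 4.10 again gives a contradiction. □

### 4.3 Regression functions with many hyperplanes

Algorithm 2 also keeps the APCNLS rate in this setting. Let $\sigma_m=0$, and let $f_*$ be any supremum of members of $\mathcal A$. For a tolerance $\alpha\in[2/n,1/12]$, cover $\mathcal X$ by $O(\alpha^{-s})$ sets of Euclidean diameter at most $\alpha/(4d)$ (Yomdin and Comte, 2004, Chapter 5). Choosing one supporting hyperplane per set and rounding it gives a $G_*$ as in Lemma 4.4, with $K=O(\alpha^{-s})$.

The same sets can serve as the groups of Lemma 4.5. Indeed, $\ell-\ell_*$ is at least $\tau$ at a point of $Q$ and varies by at most $\alpha/(2d)$ on $Q$. By Lemma 3.1 it is at least $\tau/2$ on $\Delta$. Choosing $\alpha$ of order $(\ln^2(n)/n)^{1/(2+s)}$ in (7) gives risk $\tilde O(n^{-2/(2+s)})$.

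## 5 CONCLUSIONS

In fixed ambient dimension, exhaustive search estimates $K$ hyperplanes at a rate linear in $K$ on every bounded design. A greedy estimator attains $\tilde O(K^{s+\epsilon}/n)$ on $s$-dimensional semialgebraic sets. Under $\mathrm{PC}_s$, polynomial expansions show that no smaller exponent than $s$ is tractable on all such sets. So, under the ordinary planted clique conjecture, the tractable counterpart of penalized max-affine least squares does not exist for general designs.

The estimator is polynomial-time only for fixed $d$, and it is not meant as a practical replacement for APCNLS. The exact exponent for an individual manifold remains open. For the design (2), the results place it between $sp/(s+p)$ and $s$, with the lower bound conditional on $\mathrm{PC}_s$.

## A Detailed proof of Proposition 4.6

### A.1 Vertices near an envelope

The following theorem is due to Sharir (1994); see Sharir and Agarwal (1995) for all $s\ge1$.

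> The upper envelope of $M$ partially defined continuous $s$-variate functions in general position, whose graphs are semialgebraic of bounded complexity, has $O(M^{s+\epsilon})$ vertices for every $\epsilon>0$. The constant depends only on $s$, $\epsilon$ and the complexity.

It is used through a standard consequence.

**Lemma A.1.** *Let $V$ be semialgebraic of dimension at most $s$, where $s\ge1$, and let $\ell_1,\dots,\ell_M$ be affine functions. For almost every $t\in\mathbb R^M$, the graphs $\Gamma_i\doteq\{(x,w):w=\ell_i(x)+t_i\}$ have two properties.*

1. *No point of $V\times\mathbb R$ lies on more than $s+1$ of them.*
2. *For every $q\ge1$, only $O(qM^{s+\epsilon})$ points of $V\times\mathbb R$ lie on $s+1$ of them and strictly below at most $q$ of them.*

*Proof.* Split $V$ into $O(1)$ $C^1$ cells, each parametrized by some of the coordinates. Over each cell, apply Sard's theorem to the maps $(x,w)\mapsto(w-\ell_i(x))_{i\in I}$ with $|I|\in\{s+1,s+2\}$. For almost every $t$ this gives the first property. It also shows that every point on $s+1$ graphs is a transversal intersection over an $s$-dimensional cell.

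Such a point on the envelope of a subfamily survives a small perturbation into general position. Hence the envelope of a subfamily $R$ contains $O(M^\epsilon\binom{|R|}s)$ such points.

Form $R$ by keeping each graph independently with probability $1/(2q)$. The expectation of this bound is $O(M^{s+\epsilon}q^{-s})$. Each point to be counted becomes a vertex of the envelope of $R$ with probability at least $\frac12(2q)^{-s-1}$. The second property follows. □

### A.2 Reduction to a packing bound

Fix $H$ and $\delta$, and abbreviate $F\doteq F_H$ and $\rho\doteq\rho_{H,\delta}$. For $\tau\ge\delta$, define $\rho_\tau$ as in (6), with $\min\{v_\ell,\tau\}$ in place of $v_\ell$. Then $\rho_\tau$ is nondecreasing in $\tau$, vanishes for $\tau=\delta$, and equals $\rho$ for $\tau\ge3$.

Let $\mathcal C_\tau(x,\eta)$ be the set of points reachable from $x$ by a path in $V$ along which $\rho_\tau(x,\cdot)\le\eta$. Write $\mathcal C\doteq\mathcal C_3$. Call a finite set $P\subseteq V$ *$\eta$-separated* if the sets $\mathcal C(x,\eta)$, $x\in P$, are pairwise disjoint.

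Put $\Lambda\doteq\eta^{-1}\ln(3K/\delta)>2$. Write $a\lesssim b$ for $a\le\Lambda^Cb$, with $C$ as in the proposition. It suffices to prove that, for every $\epsilon>0$,

$$|P|\lesssim K^{s+\epsilon}\qquad\text{for every }\eta\text{-separated }P. \tag{8}$$

Indeed, every point of $V$ is within $\rho$-distance $2\eta$ of a separated set of maximal size.

The proof of (8) is by induction on $s$, for all complexities at once. If $s=0$, then $V$ has $O(1)$ points. Let $s\ge1$, and assume (8) in dimension $s-1$.

Put $j_*\doteq\lceil\log_2(3/\delta)\rceil$, $\zeta\doteq\eta/(j_*+1)$ and $\eta_j\doteq(j+1)\zeta$. Note that $1/\zeta\lesssim1$. The *level* of $x\in P$ is the least $j\ge0$ such that, with $\tau=2^j\delta$,

$$\mathcal C_\tau(x,\eta_j)\subseteq\mathcal C(x,\eta). \tag{9}$$

The level is at most $j_*$. At level zero the left side of (9) is an entire component of $V$, so only $O(1)$ points have that level. Since $j_*\lesssim1$, we may assume that all points of $P$ have the same level $j\ge1$. Fix $\tau\doteq2^j\delta$.

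Let $\delta'\doteq\delta/(K+1)$. For each $x\in P$, the pigeonhole principle gives $u_x\in[2\tau,3\tau]$ such that no $v_\ell(x)$ lies in $(u_x,u_x+\delta')$. Define the set of *active* hyperplanes by
$$A(x)\doteq\{\ell\in H:v_\ell(x)\le u_x\}.$$
Points with few and with many active hyperplanes are counted differently. In both cases write $\psi_\ell(x,w)\doteq w-\ell(x)$.

### A.3 Points with few active hyperplanes

**Lemma A.2.** *For all $q\ge1$ and $\epsilon>0$, the number of $x\in P$ with $|A(x)|\le q$ is $\lesssim qK^{s+\epsilon}$.*

*Proof.* For each $\ell\in H$, choose an increasing sequence of $\lesssim1$ positive shifts. It should start below $\delta$, end in $(\tau,2\tau)$, and have consecutive ratios below $e^{\zeta/2}$. Consider the resulting $M\lesssim K$ graphs $\{\psi_\ell=t\}$. The conditions on the shifts are open. So we may assume that Lemma A.1 applies and that no point $\bar x\doteq(x,F(x)+\delta)$, $x\in P$, lies on a graph.

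Let $Z_x$ be the closed cell of this hyperplane arrangement that contains $\bar x$. Let $Z_x^0$ be the path component of $\bar x$ in $Z_x\cap(V\times\mathbb R)$.

Take $(x',w')\in Z_x^0$. For each $\ell$, the numbers $\psi_\ell(x',w')$ and $v_\ell(x)$ agree within a factor $e^{\zeta/2}$ after truncation at $\tau$. Take minima over $\ell$ and use $e^{\zeta/2}\delta<\tau$. This shows that $w'-F(x')$ is within that factor of $\delta$. Adding $F(x')-\ell(x')\ge0$ to both shows that $\psi_\ell(x',w')$ is within that factor of $v_\ell(x')$. Hence $\rho_\tau(x,x')\le\zeta\le\eta_j$.

By (9), $Z_x^0$ projects into $\mathcal C(x,\eta)$. Therefore the sets $Z_x^0$ are pairwise disjoint.

Choose a point of $Z_x^0$ that lies on as many graphs as possible, and let $I$ be the set of these graphs. Let $W$ be the component of this point in $(V\times\mathbb R)\cap\bigcap_{\Gamma\in I}\Gamma$. Then $W$ meets no other graph. Otherwise a path in $W$, stopped when it first hits another graph, would stay in $Z_x^0$ and contradict maximality. Thus $W\subseteq Z_x^0$, and distinct points $x$ give distinct sets $W$.

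There are $O(M^s)$ possible sets $W$ with $|I|\le s$. Suppose that $|I|=s+1$. If the chosen point is strictly below a graph $\{\psi_\ell=t\}$, then so is $\bar x$. In that case $v_\ell(x)<t<2\tau$, so $\ell\in A(x)$. When $|A(x)|\le q$ there are $\lesssim q$ such graphs, and Lemma A.1 completes the count. □

### A.4 Points with many active hyperplanes

**Lemma A.3.** *Suppose that (8) holds with exponent $s+\omega$ for $V$ and all $H,\delta,\eta$. Then for $1\le q\le K$ and $\epsilon>0$, the number of $x\in P$ with $q\le|A(x)|<2q$ is*
$$\lesssim(K/q)^{s+\omega}q^{s+\epsilon}.$$

*Proof.* The points are split into groups that share a short list of active hyperplanes. Each group is then counted on slices of lower dimension.

*Step 1: sampling.* Lift each of these points to $\hat x\doteq(x,w_x)$, where $w_x\doteq F(x)+\delta-u_x$. Then $\psi_\ell(\hat x)\le0$ for $\ell\in A(x)$, and $\psi_\ell(\hat x)\ge\delta'$ for all other $\ell\in H$.

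Form $R\subseteq H$ by keeping each hyperplane independently with probability $1/(4q)$. Consider three events.

- (i) At least a quarter of the points have $A(x)\cap R=\emptyset$.
- (ii) $|R|\le3K/q$.
- (iii) At every point of $\mathbb R^{d+1}$ where $\psi_\ell>0$ for all $\ell\in R$, at most $4q(d+4)\ln(3K)$ members of $H$ have $\psi_\ell\le0$.

Each point has $A(x)\cap R=\emptyset$ with probability at least $1/2$, so (i) has probability at least $1/3$. Event (ii) fails with probability at most $1/12$. The functions $\psi_\ell$ have at most $(3K)^{d+1}$ sign patterns, so by a union bound (iii) fails with probability at most $(3K)^{-3}\le1/27$. Fix an $R$ satisfying all three, and keep only the points with $A(x)\cap R=\emptyset$.

*Step 2: grouping.* If $R$ is empty, use a single group. Otherwise the hypothesis, applied to $(R,\delta')$, splits the points into $\lesssim(K/q)^{s+\omega}$ groups of $\rho_{R,\delta'}$-diameter at most $1/(8d)$. Split these further so that $w_x-F_R(x)\in[\delta',3]$ varies by at most a factor $e^{1/(8d)}$ in each group. This multiplies their number by $\lesssim1$.

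For $\ell\in R$, write
$$\psi_\ell(\hat x)=\big(F_R(x)-\ell(x)+\delta'\big)+\big(w_x-F_R(x)-\delta'\big).$$
The first term is at least $\delta'$ and the second is nonnegative. So replacing either term by its value at another point of the group changes the sum by at most a factor $e^{1/(8d)}$. Hence $\psi_\ell(\hat x)$ varies within a group by at most a factor $e^{1/(4d)}\le1+1/(2d)$.

By Lemma 3.1 in $\mathbb R^{d+1}$, the lifted group lies in a simplex on which $\psi_\ell>0$ for all $\ell\in R$. Let $H'$ be the union of the sets $A(x)$ over the group. Each $\ell\in H'$ has $\psi_\ell\le0$ at some vertex of this simplex. Thus (iii) gives $|H'|\lesssim q$.

Some $\ell_0\in H'$ is active for at least a fraction $q/|H'|$ of the group. It remains to show that $\lesssim q^{s+\epsilon}$ points of the group have $\ell_0\in A(x)$.

*Step 3: moving to a slice.* Fix a set $\mathcal S$ of $O(1/\zeta)$ numbers that meets every subinterval of $[-4\tau,4\tau]$ of length $\zeta\tau/16$. By avoiding finitely many values, choose it so that every slice
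$$V\cap\{\ell-\ell_0=t\},\qquad\ell\in H',\ t\in\mathcal S,$$
has dimension at most $s-1$. There are $\lesssim q$ slices, and their complexity is bounded.

Let $x$ be a point of the group with $\ell_0\in A(x)$. By the minimality of its level, some path from $x$ leaves $\mathcal C(x,\eta)$ while $\rho_{\tau/2}(x,\cdot)\le\eta_j-\zeta$. By (9), $\rho_\tau(x,\cdot)$ exceeds $\eta_j$ somewhere on this path. Stop the path at the first point $x''$ with $\rho_\tau(x,x'')=\eta_j-\zeta/2$. Every point $x'$ of the stopped path satisfies

$$\mathcal C_\tau(x',\zeta/2)\subseteq\mathcal C_\tau(x,\eta_j)\subseteq\mathcal C(x,\eta). \tag{10}$$

Let $\ell_1$ attain the maximum defining $\rho_\tau(x,x'')$. The values $v_{\ell_1}(x)$ and $v_{\ell_1}(x'')$ are not both at least $\tau$. They are also not both at most $\tau/2$, because $\rho_{\tau/2}(x,x'')<\rho_\tau(x,x'')$. Together with $\rho(x,x'')\le\eta$, this gives
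$$v_{\ell_1}(x)\le e^\eta\tau<2\tau,\qquad|v_{\ell_1}(x)-v_{\ell_1}(x'')|\ge\frac\tau2(1-e^{-\zeta/2})\ge\frac{\zeta\tau}8.$$

The increment of $F$ between $x$ and $x''$ lies between the increments of two hyperplanes, one maximal at $x$ and one maximal at $x''$. So for one of them, say $\ell_2$, the function $\ell_2-\ell_1$ changes by at least $\zeta\tau/8$. Moreover $v_{\ell_2}(x)\le e^\eta\delta$, so $\ell_1,\ell_2\in A(x)$.

Consequently, for some $\ell\in\{\ell_1,\ell_2\}$, the function $\ell-\ell_0$ starts in $[-3\tau,3\tau]$ and changes by at least $\zeta\tau/16$ along the stopped path. The path therefore contains a point $x'$ of one of the slices.

*Step 4: separation on the slice.* Consider any path in $V$ from $x'$ along which $\rho_{H',\delta}(x',\cdot)\le\zeta/2$. We claim that it stays in $\mathcal C(x,\eta)$.

Every $\ell\in H\setminus H'$ has $v_\ell(x)>2\tau$. Hence $v_\ell>2e^{-\eta}\tau>\tau$ throughout $\mathcal C(x,\eta)$, and in particular at $x'$. Follow the path until one of these functions first equals $\tau$, or to its end if this never happens. On that portion, the hyperplanes outside $H'$ are not maximal and contribute nothing to $\rho_\tau$. So there $F_{H'}=F$ and
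$$\rho_\tau(x',\cdot)\le\rho_{H',\delta}(x',\cdot)\le\zeta/2.$$
By (10), the portion lies in $\mathcal C(x,\eta)$, including its endpoint. Thus none of these functions reaches $\tau$, and the claim follows.

The sets $\mathcal C(x,\eta)$ are pairwise disjoint. So the points $x'$ assigned to one slice are distinct and $(\zeta/2)$-separated in that slice with respect to $(H',\delta)$. By induction on the dimension, there are $\lesssim q^{s-1+\epsilon}$ of them. Summing over the $\lesssim q$ slices gives $\lesssim q^{s+\epsilon}$.

In both uses of (8) above, the new value of $\Lambda$ is at most a constant power of the original one. The notation $\lesssim$ is therefore consistent. □

### A.5 Completion of the proof

Lemma A.2 with $q=K$ and $\epsilon=1$ proves (8) with exponent $s+2$. Suppose that (8) holds with exponent $s+\omega$ for some $\omega\in(0,2]$. Apply both lemmas with $\epsilon=\omega/4$.

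By Lemma A.2, the number of points with $|A(x)|\le K^{\omega/2}$ is $\lesssim K^{s+3\omega/4}$. The other points fall into $\lesssim1$ ranges $q\le|A(x)|<2q$ with $q\ge K^{\omega/2}$. By Lemma A.3, each range contains
$$\lesssim K^{s+\omega}q^{-3\omega/4}\le K^{s+\omega-3\omega^2/8}$$
points. Hence (8) holds with $\omega$ replaced by $\max\{3\omega/4,\ \omega-3\omega^2/8\}$.

Starting from $\omega=2$, the iterates of this map decrease to zero. They fall below any given $\epsilon>0$ after a number of steps that depends only on $\epsilon$. This proves (8), and with it Proposition 4.6. □
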